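# Linear Dynamics of Bounded and Positive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded GARCH models keep a linear recursion inside a compact interval by constraining its coefficients. We ask which linear dynamics a bounded stationary process can have when its conditional distribution is left free. We first prove that an impulse response can be realised by a non-negative integrable process if and only if it can be realised by a bounded one. In each dimension, all closed convex state spaces that have non-empty interior and contain no line admit the same responses.

We then give an explicit condition on the moduli of the response coefficients. It is always sufficient, and it is necessary when the spectral density $f$ satisfies $\int f(\log^+f)^b<\infty$ for some $b>1$. Necessity fails for every $b<1$. Under this spectral assumption, and for coefficients bounded by a negative power of the lag, the condition says that the $R^2$ of the $k$-step forecast is $O(1/\log k)$.

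As a consequence, every stationary ARFIMA response is realised exactly by a bounded series, and also by the squares of one. Every stationary vector ARFIMA response is realised by correlation matrices. No link function or sign restriction is needed, although the innovation variance may have to be small. In contrast, some continuous positive spectral densities admit no non-negative process whose best predictor is linear.

## 1 Introduction

The GARCH processes of Engle (1982) and Bollerslev (1986) owe much of their success to linearity. The conditional mean of the squared observation is a linear function of past squares, so autocorrelations and forecasts at all horizons are explicit. The quantities modelled in this way are usually constrained. Variances are positive, correlations and shares are bounded, and correlation matrices lie in a compact convex set. Granger (2010) and Cavaliere and Xu (2014) have stressed how difficult it is to reconcile such bounds with strong persistence.

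Two remedies are in use. The first is a non-linear transformation, as in Rocha and Cribari-Neto (2009) and Chiriac and Voev (2011), and it gives up linearity on the original scale. The second is to restrict the coefficients. Nelson and Cao (1992) and Conrad and Haag (2006) study the restrictions that make all ARCH($\infty$) weights non-negative. The bounded GARCH (B-GARCH) model of Barreto-Souza (2026), which is our starting point, combines a beta conditional law with non-negative coefficients whose sum, intercept included, is below one. This removes what that paper calls *boundary violation*, and a link function is suggested there for dynamics outside the constraint. It is natural to ask how much of the constraint comes from the bounds and how much from the chosen distribution.

When the impulse response is absolutely summable, the answer is immediate, since small bounded independent innovations produce a bounded process. The problem lies with non-summable responses, which include those of all long-memory models. The closest results known to us concern special kernels. Hammond and Sheffield (2013) construct binary processes whose response is a square-summable renewal sequence. Giraitis et al. (2018) characterise covariance stationary integrated ARCH($\infty$) processes with non-negative weights and independent multiplicative noise. In continuous time, Alfonsi (2023) characterises the scalar kernels that preserve non-negativity and uses them to keep Volterra equations in convex sets; see also Abi Jaber et al. (2024). These constructions rely on positivity properties of the kernel, which a general ARFIMA or cyclical model does not have.

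This paper treats arbitrary responses and has two main results.

1. **The shape of the constraint does not matter** (Theorems 3.1 and 5.1). A half-line, an interval, a simplex, the positive semidefinite cone and the set of correlation matrices all impose the same condition on each entry of the response. Only stationarity and a first moment are assumed.
2. **The condition is explicit** (Theorem 3.3), under a spectral assumption only logarithmically stronger than finite variance. Under that assumption it does not depend on the signs of the coefficients. It lies strictly between absolute summability and square summability.

Conditional heteroskedasticity makes the bounds possible: volatility is reduced whenever a forecast, at any horizon, comes close to the boundary. We show that heteroskedasticity is unavoidable for non-summable responses. Our results concern the existence of processes with given dynamics. We do not find the largest variance that fits in a given range, and we do not treat estimation.

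Several tools are borrowed. Riesz products are used much as in Sidon's theorem on lacunary series (Zygmund, 1959). Our correlation inequality is a martingale version of the tensorisation of maximal correlation (Witsenhausen, 1975). The stopping boundaries come from the method of mixtures (Robbins, 1970). Halting a random walk at nearly tight constraints is a familiar device in discrepancy theory (Lovett and Meka, 2015).

Section 2 sets up the problem and presents an explicit model. Section 3 contains the characterisation, and Section 4 measures the cost of bounding a Gaussian model. Section 5 treats vector processes, Section 6 gives applications, and Section 7 concludes. All proofs are in the Appendix.

## 2 Model specification and properties

We work on a probability space with an invertible measure-preserving map $T$ and a filtration $\mathcal F_t=T^{-t}\mathcal F_0$, and write $E_t=E(\cdot\mid\mathcal F_t)$. A stationary process has the form $X_t=X_0\circ T^t$, where $X_0$ is $\mathcal F_0$-measurable. Any strictly stationary sequence with its natural filtration is an example.

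**Definition 2.1** (Realisable responses). A real sequence $\psi=(\psi_k)_{k\ge0}$ is *realisable in* $C\subset\mathbb R$ if there are integrable stationary processes $X_t\in C$ and $\xi_t$, with $E_{t-1}\xi_t=0$ and $P(\xi_t\ne0)>0$, such that
$$E_tX_{t+k}-E_{t-1}X_{t+k}=\psi_k\xi_t,\qquad k\ge0. \tag{1}$$

For $\psi\in\ell^2$, equation (1) holds for $X_t=\mu+\sum_{k\ge0}\psi_k\xi_{t-k}$ whenever the $\xi_t$ are square-integrable martingale differences. It therefore covers every purely non-deterministic process whose best predictor is linear. It also holds if
$$E_{t-1}X_t=\alpha_0+\sum_{j\ge1}a_jX_{t-j},\qquad \sum_j|a_j|<\infty. \tag{2}$$
Indeed, applying $E_0-E_{-1}$ to (2) gives (1), with $\xi_t=X_t-E_{t-1}X_t$ and $\sum\psi_kz^k=(1-\sum a_jz^j)^{-1}$. The squares of finite-variance GARCH processes and of B-GARCH processes satisfy (2).

**Remark 2.2.** Suppose that the conditional law in (2) has support $[0,1]$ for almost every past, as in beta models. The last $n$ observations can then approach any corner of the cube, which forces $\sum_{j\le n}|a_j|\le1$. A constraint of the B-GARCH type is thus a consequence of full conditional support.

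The next result shows that the usual innovations cannot replace the beta law.

**Proposition 2.3.** *Let $Y_t=\sum_{k\ge0}\psi_k\xi_{t-k}$ be bounded, where $\psi\in\ell^2$, $\psi_0=1$, and the $\xi_t$ are stationary square-integrable martingale differences. Put $h_t=E_{t-1}\xi_t^2$.*

*(i) If $h_t$ is bounded away from zero, then $\sum|\psi_k|<\infty$.*

*(ii) If $\liminf_k k^{1-d}|\psi_k|>0$ for some $d\in(0,1/2)$, then for each $\varepsilon>0$ there is $c<\infty$ such that, for all large $n$,*
$$P\Big(\frac1n\sum_{t=1}^nh_t\le\varepsilon\Big)\ge\exp(-cn^{1-2d}).$$

Hence an ARFIMA process with $d>0$ is unbounded if its errors are independent, or if they follow a standard GARCH equation with positive intercept. A bounded version must have long quiet spells. We now define a model that produces them. Throughout, $r_k=\sum_{j\ge k}\psi_j^2$.

**Definition 2.4** (Bounded linear processes). Let $\eta_t\in[-1,1]$ be independent and identically distributed (i.i.d.), centred and non-degenerate, for instance symmetric beta. For $\psi\in\ell^2$ and $\lambda>0$, the model is
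$$Y_t=\sum_{k\ge0}\psi_k\sigma_{t-k}\eta_{t-k},\qquad \sigma_t=\lambda\Big(1-\sup_{k\ge0}|E_{t-1}Y_{t+k}|\Big)^+, \tag{3}$$
where the filtration is generated by $\{\eta_t\}$.

Volatility is thus proportional to the distance between the whole forecast path and the boundary.

**Theorem 2.5.** *Suppose that $S=(\sum_{k\ge1}r_k^{q/2})^{1/q}<\infty$ for some $q\ge2$, and that $\lambda\max\{\|\psi\|_\infty,\sqrt{q-1}\,S\}<1$. Then (3) has exactly one solution. It is strictly stationary and ergodic, with $|Y_t|<1$ and $\sigma_t>0$ almost surely.*

A suitable $q$ exists whenever $\psi_k=O(k^{d-1})$ with $d<1/2$. This includes stationary ARFIMA, seasonal and Gegenbauer models. The proof uses a moment contraction of the kind applied to non-linear ARCH models by Doukhan et al. (2016).

## 3 Characterisation of realisable dynamics

Our first main result says that a second boundary excludes no further responses.

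**Theorem 3.1.** *For any real sequence $\psi$, the following are equivalent.*

*(i) $\psi$ is realisable in $[0,\infty)$.*

*(ii) $\psi$ is realisable in $(-1,1)$.*

*(iii) $\psi\in\ell^2$ and, for every bounded centred i.i.d. sequence $\{\eta_t\}$ and every $\varepsilon>0$, there is a volatility $\sigma_t=\varphi(\eta_{t-1},\eta_{t-2},\ldots)\in[0,1]$ with $E\sigma_t\ge1-\varepsilon$ such that $\sum_k\psi_k\sigma_{t-k}\eta_{t-k}$ is bounded.*

We call such a sequence simply *realisable*.

**Remark 3.2.** The process in (i) may have infinite variance, and its innovations need not factorise. Truncating it would destroy (1). The proof instead reweights its law so as to steer its mean, and steers two copies in opposite directions. The lower bound for one copy becomes an upper bound for the other.

For the rest of this section we normalise $\|\psi\|_2=1$. Then $r_k$ is the $R^2$ of the $k$-step forecast, and $f(x)=|\sum_k\psi_ke^{\mathrm ikx}|^2$ is proportional to the spectral density. For $i\ge0$ and a set $I$ of lags, put
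$$\delta_i=2^{1-2^i},\qquad \rho_i(I)=\Big(\sum_{k\in I}\psi_k^2\,\mathbf 1\{|\psi_k|\le\delta_i\}\Big)^{1/2}.$$
Define
$$\mathcal B(\psi)=\sup\sum_{i\ge0}2^{i/2}\rho_i\big([n_{i+1},n_i)\big), \tag{4}$$
where the supremum is over all sequences of integers $n_0\ge n_1\ge\cdots\ge0$. Our spectral assumption is
$$\int_{-\pi}^{\pi}f(\log^+f)^b\,dx<\infty\quad\text{for some }b>1. \tag{S}$$
It holds, in particular, if $f\in L^p$ for some $p>1$.

**Theorem 3.3.** *If $\mathcal B(\psi)<\infty$, then $\psi$ is realisable. Conversely, if $\psi$ is realisable and (S) holds, then $\mathcal B(\psi)<\infty$.*

The criterion has a simple interpretation. To stop one forecast from moving, the process must suppress an innovation shared by all horizons. There can be of order $\delta_i^{-2}$ coefficients of size $\delta_i$. The corresponding forecasts can therefore be stopped only after deviations of order $\sqrt{\log(1/\delta_i)}\asymp2^{i/2}$ standard deviations. Formula (4) adds these deviations in the order in which the innovations arrive.

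**Corollary 3.4.**

*(i) If $\psi\in\ell^q$ for some $q<2$, or if $r_k=O(1/\log k)$, then $\psi$ is realisable.*

*(ii) Suppose that (S) holds and $\psi_k=O(k^{-\nu})$ for some $\nu>0$. Then $\psi$ is realisable if and only if $r_k=O(1/\log k)$.*

*(iii) If $\mathcal B(\psi)<\infty$, every sequence $(\pm\psi_k)$ is realisable. If $\mathcal B(\psi)=\infty$ and the signs are independent and fair, then almost surely $(\pm\psi_k)$ is not realisable. Assumption (S) is not needed here.*

*(iv) There is a continuous, strictly positive spectral density that belongs to no non-negative strictly stationary process whose best one-step predictor is linear.*

The obstruction in (iv) is not the autocorrelation function alone. A cosine with random frequency and uniform phase is bounded and can have any autocorrelation function. The next result shows that the exponent in (S) cannot be taken below one.

**Proposition 3.5.** *Every non-increasing $\psi\in\ell^2$ is realisable. For each $b\in(0,1)$, there is such a sequence with $\mathcal B(\psi)=\infty$ and $\int f(\log^+f)^b<\infty$.*

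## 4 The cost of removing boundary violation

Let $G_t=\sum\psi_k\eta_{t-k}$, where the $\eta_t$ are independent standard normal and $\|\psi\|_2=1$. Clipping $G_t$ at $\pm K$ respects the bounds but changes the forecast equation. We measure the cost of keeping that equation by
$$D(K)=\inf E(Y_0-G_0)^2.$$
The infimum is over all $Y_t=\sum\psi_k\xi_{t-k}$ with $|Y_t|\le K$, where the $\xi_t$ are stationary square-integrable martingale differences for the filtration of $\{\eta_t\}$.

**Theorem 4.1.** *If $r_k=O(1/\log k)$, there are $c_1,c_2>0$ such that, for all large $K$,*
$$c_1K^{-3}e^{-K^2/2}\le D(K)\le c_2K^2e^{-K^2/2}.$$

Up to powers of $K$, the cost equals the probability that the Gaussian model violates the bounds.

## 5 Generalisation

Let $\Psi=(\Psi_k)_{k\ge0}$ be a sequence of real $m\times m'$ matrices. We say that $\Psi$ is realisable in $C\subset\mathbb R^m$ if Definition 2.1 holds with $\Psi_k$ in place of $\psi_k$, for an $\mathbb R^{m'}$-valued $\xi_t$ that is not almost surely confined to a proper linear subspace. Matrix norms are Frobenius norms.

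**Theorem 5.1.** *The following are equivalent.*

*(i) $\Psi$ is realisable in some closed convex set that contains no straight line.*

*(ii) Each of the $mm'$ entry sequences of $\Psi$ is realisable in $[0,\infty)$.*

*(iii) $\sum\|\Psi_k\|^2<\infty$ and, for every bounded centred i.i.d. sequence $\{\eta_t\}$ in $\mathbb R^{m'}$ and every $\varepsilon>0$, there is a scalar $\sigma_t=\varphi(\eta_{t-1},\eta_{t-2},\ldots)\in[0,1]$ with $E\sigma_t\ge1-\varepsilon$ such that $\sum_k\Psi_k\sigma_{t-k}\eta_{t-k}$ is bounded.*

*(iv) $\Psi$ is realisable in every set with non-empty interior, by an ergodic process whose mean is any prescribed interior point.*

There are thus no cross-equation restrictions, and a single volatility factor always suffices. Applying the theorem to a $2\times1$ response shows that the realisable scalar sequences form a vector space.

## 6 Volatility and realised correlation applications

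We now return to the variance equation. Let $\sum|a_j|<\infty$, with no sign restriction. Fix $\mu\in(0,1)$ and put $\alpha_0=\mu(1-\sum a_j)$. We call a stationary process $Y_t$ a *solution* if $EY_t^2=\mu$ and
$$E_{t-1}Y_t=0,\qquad h_t:=E_{t-1}Y_t^2=\alpha_0+\sum_{j\ge1}a_jY_{t-j}^2,\qquad P(Y_t^2\ne h_t)>0. \tag{5}$$

**Corollary 6.1.** *The following are equivalent: (5) has a real-valued solution; (5) has an ergodic solution in $(-1,1)$; the coefficient sequence of $(1-\sum a_jz^j)^{-1}$ is realisable.*

*These statements hold if $1-\sum a_jz^j=\phi(z)(1-z)^d/\vartheta(z)$, where $0\le d<1/2$ and $\phi,\vartheta$ are polynomials with no zeros in the closed unit disc.*

Once the conditional law is free, bounded GARCH processes therefore have the same variance equations as unbounded ones of the same finite variance. Negative weights and long memory are available without a link function.

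**Corollary 6.2.** *Identify a $p\times p$ correlation matrix with its $m=p(p-1)/2$ entries above the diagonal. Let $\Psi$ be any $m\times m$ response with $\|\Psi_k\|=O(k^{d-1})$ for some $d<1/2$, such as that of a stationary causal vector ARFIMA model. Then $\Psi$ is realised by a stationary ergodic process of positive definite correlation matrices, with any prescribed positive definite correlation matrix as its mean.*

## 7 Conclusion and future research

Positivity and boundedness admit the same linear dynamics, and in several dimensions the condition can be checked one entry at a time. Under (S), the admissible responses are exactly those with $\mathcal B(\psi)<\infty$. The familiar coefficient constraints reflect the choice of conditional distribution. The bounds themselves exclude none of the standard stationary parametric responses, but they force conditional heteroskedasticity as soon as the response is not summable.

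Three questions remain open. The first is to find an explicit criterion without (S), which by Corollary 3.4(iii) and Proposition 3.5 must involve the signs of the coefficients. The second is to determine the largest variance compatible with a given response and range. The third is to develop likelihood inference for model (3), whose conditional support depends on the parameters.

## Appendix

The letter $c$ denotes a finite positive constant that may change from line to line. We use four known results.

- **(T1)** For martingale differences $d_j$ and $q\ge2$, $\|\sum d_j\|_q^2\le(q-1)\sum\|d_j\|_q^2$ (Rio, 2009).
- **(T2)** If $E|S_k-S_l|^4\le(a_k-a_l)^2$ for a non-increasing non-negative sequence $a_k$, then $P(\sup_k|S_k-S_0|>K)\le ca_0^2K^{-4}$, with $c$ absolute (Billingsley, 1999, Theorem 10.2).
- **(T3)** Restricting Fourier coefficients to an interval of integers is a bounded operation on $L^4$ of the circle, uniformly over intervals (M. Riesz; see Zygmund, 1959, Chapter VII).
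- **(T4)** If $N$ is a power of two, there is a polynomial $P_N$ of degree $N-1$, with coefficients $\pm1$, such that $|P_N|\le\sqrt{2N}$ on the closed unit disc (Rudin, 1959).

Our first lemma turns a construction started at time one into a stationary one.

**Lemma A.1.** *Let the filtration be generated by an i.i.d. sequence $\{\eta_t\}_{t\in\mathbb Z}$ with shift $T$, and let $\sum\|\Psi_k\|^2<\infty$. Suppose that $x_1,x_2,\ldots$ are martingale differences, bounded in $L^2$, with $|\sum_{s=1}^t\Psi_{t-s}x_s|\le K$ for all $t$. Then some $\xi_0$ in the $L^2$-closed convex hull of $\{x_s\circ T^{-s}\}$ satisfies $|\sum_{k\ge0}\Psi_k\,\xi_0\circ T^{-k}|\le K$.*

*In particular, if $x_s=\theta_s\eta_s$ with $\theta_s\in[0,1]$ predictable and $E\theta_s\ge1-\varepsilon$, then $\xi_0=\sigma_0\eta_0$, where $\sigma_0$ has the same properties.*

*Proof.* Put $A_{n,k}=n^{-1}\sum_{s=1}^{n-k}x_s\circ T^{-s}$, with empty sums equal to zero. Shifting the $t$-th bound by $T^{-t}$ and averaging over $t\le n$ gives
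$$\Big|\sum_{k\ge0}\Psi_k\,A_{n,k}\circ T^{-k}\Big|\le K.$$
Along a subsequence, $A_{n,0}$ converges weakly in $L^2$ to some $\xi_0$ in the closed convex hull. So does each $A_{n,k}$, because $\|A_{n,k}-A_{n,0}\|_2\le ck/n$.

The summands above are martingale differences, so those with $k>k_0$ contribute at most $c\sum_{k>k_0}\|\Psi_k\|^2$ in mean square. The sum therefore converges weakly to $\sum\Psi_k\,\xi_0\circ T^{-k}$. The bound $K$ passes to the limit because it defines a closed convex subset of $L^2$. The variables $\sigma_0\eta_0$ in the last statement also form a closed convex set. ∎

The second lemma is the Riesz product identity.

**Lemma A.2.** *Let $|\xi_t|\le1$ be stationary martingale differences with $h_t=E_{t-1}\xi_t^2$. Suppose that $\psi\in\ell^2$ and $|\sum\psi_k\xi_{-k}|\le K$. For a finitely supported sequence with $|u_k|\le1$, put*
$$Q=\prod_{k\ge0}(1+u_k\xi_{-k}),\qquad W_k=\prod_{s\ge1}(1+u_{k+s}\xi_{-s}).$$
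*Then $Q$ and $W_k$ are probability densities, and*
$$\sum_k\psi_ku_kE(Qh_{-k})=\sum_k\psi_ku_kE(h_0W_k)\le K.$$

*Proof.* Each factor is non-negative and has conditional mean one. Integrating out the factors, starting from the latest, gives
$$E(Q\xi_{-k})=u_kE\Big(h_{-k}\prod_{j>k}(1+u_j\xi_{-j})\Big)=u_kE(Qh_{-k}).$$
By stationarity this also equals $u_kE(h_0W_k)$. Multiply by $\psi_k$ and sum over $k$. ∎

### Proof of Proposition 2.3

The innovation $\xi_t=Y_t-E_{t-1}Y_t$ is bounded. After rescaling we may assume that $|\xi_t|\le1$ and $|Y_t|\le K$.

(i) Apply Lemma A.2 with $u_k=\operatorname{sign}\psi_k$ for $k\le n$, and let $n\to\infty$.

(ii) Take $u_k=2K/(n\varepsilon\psi_k)$ for $n<k\le2n$, and $u_k=0$ otherwise. Then $|u_k|\le cn^{-d}\le1$ for large $n$. With $\bar h=n^{-1}\sum_{n<k\le2n}h_{-k}$, the lemma gives $E(Q\bar h)\le\varepsilon/2$. By the Markov and Cauchy–Schwarz inequalities,
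$$\tfrac14\le\big[E(Q\,\mathbf 1\{\bar h\le\varepsilon\})\big]^2\le P(\bar h\le\varepsilon)\,EQ^2.$$
Finally, $EQ^2\le\prod(1+u_k^2)\le\exp(cn^{1-2d})$. ∎

### Proof of Theorem 2.5

The predictable sequences with values in $[0,\lambda]$ form a complete metric space under $\Delta(\sigma,\sigma')=\sup_t\|\sigma_t-\sigma'_t\|_q$. For such a sequence,
$$E_{t-1}Y_{t+k}=\sum_{j\ge1}\psi_{k+j}\sigma_{t-j}\eta_{t-j}.$$
Bounding a supremum by a sum and using (T1), we get
$$E\sup_k|E_{t-1}(Y_{t+k}-Y'_{t+k})|^q\le\sum_{k\ge0}\{(q-1)r_{k+1}\}^{q/2}\Delta(\sigma,\sigma')^q.$$
Hence (3) defines a contraction with constant $\lambda\sqrt{q-1}\,S<1$. Iteration from a constant preserves the form $\sigma_t=\varphi(\eta_{t-1},\ldots)$, so the unique fixed point is stationary and ergodic.

Fix $t$ and put $M_s=E_sY_t$, which tends to zero almost surely as $s\to-\infty$. If $s\le t$ and $|M_{s-1}|<1$, then
$$|M_s|\le|M_{s-1}|+\lambda\|\psi\|_\infty(1-|M_{s-1}|)<1.$$
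Thus $Y_t$ and all its forecasts lie in $(-1,1)$. Moreover, $E_{t-1}Y_{t+k}\to0$ almost surely as $k\to\infty$, since the $q$-th moments are summable. The supremum in (3) is therefore below one, and $\sigma_t>0$. ∎

### Proof of Theorems 3.1 and 5.1

Theorem 3.1 follows from the case $m=m'=1$ of Theorem 5.1, so we prove the latter. The main implication is (i)⇒(iii). Let $(X_t,\xi_t)$ realise $\Psi$ in a closed convex set $C$ containing no line, and put $\mu=EX_0$.

*Step 1: reweighting.* Put $\xi_t^R=\xi_t\mathbf 1\{|\xi_t|\le R\}$ and
$$\zeta_t=\frac{\xi_t^R-E_{t-1}\xi_t^R}{2R},\qquad V_t=E_{t-1}(\xi_t\zeta_t^\top)=\frac{E_{t-1}\{\xi_t^R(\xi_t^R)^\top\}}{2R}.$$
Then $|\zeta_t|\le1$ and $V_t$ is bounded. Since $\xi_0$ is not confined to a proper subspace, we can fix $R$ so that $\Sigma=EV_0$ is positive definite.

For deterministic vectors $u_1,u_2,\ldots$ of norm at most one, define
$$L_t(u)=\prod_{s=1}^t(1+u_s^\top\zeta_s),\qquad \Phi_s(u)=E\{V_sL_{s-1}(u)\}.$$
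The process $L_t(u)$ is a non-negative martingale with $L_0=1$. The matrix $\Phi_s(u)$ depends only on $u_1,\ldots,u_{s-1}$. By (1), $X_t=E_0X_t+\sum_{s=1}^t\Psi_{t-s}\xi_s$. Also, $E\{L_t(u)\xi_s\}=\Phi_s(u)u_s$ for $1\le s\le t$. As $C$ is closed and convex,
$$\mu+\sum_{s=1}^t\Psi_{t-s}\Phi_s(u)u_s=E\{L_t(u)X_t\}\in C\qquad\text{for all }t\text{ and }u. \tag{6}$$

*Step 2: a correlation inequality.* Let $U_s$ be martingale differences on a second filtered probability space, with expectation $E'$, and suppose that $|U_s|\le\varrho\le1$. We claim that
$$E'\|\Phi_s(U)-\Sigma\|^2\le\varrho^2E\|V_0\|^2\qquad\text{for every }s. \tag{7}$$

Let $Z$ and $Z'$ be bounded scalar variables on the two spaces, both measurable at time $n$. Put $Z_s=E_sZ$ and $Z'_s=E'_sZ'$, and set
$$A_s=E_{s-1}\{(Z_s-Z_{s-1})\zeta_s\},\qquad A'_s=E'_{s-1}\{(Z'_s-Z'_{s-1})U_s\}.$$
On the product space, conditioning on time $s-1$ gives
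$$EE'\{Z_sZ'_sL_s(U)\}=EE'\{(Z_{s-1}Z'_{s-1}+A_s^\top A'_s)L_{s-1}(U)\}.$$
The density $L_{s-1}(U)$ integrates to one over each space separately. By Cauchy–Schwarz,
$$|EE'\{A_s^\top A'_sL_{s-1}(U)\}|\le\|A_s\|_2\|A'_s\|_2\le\varrho\|Z_s-Z_{s-1}\|_2\|Z'_s-Z'_{s-1}\|_2.$$
Summing over $s\le n$ and using orthogonality of the increments, we obtain
$$|EE'\{ZZ'L_n(U)\}-EZ\,E'Z'|\le\varrho\|Z\|_2\|Z'\|_2.$$
Now choose $Z'=E\{ZL_n(U)\}-EZ$. It has mean zero and makes the left side equal to $\|Z'\|_2^2$. Hence $\|Z'\|_2\le\varrho\|Z\|_2$. Taking $n=s-1$ and letting $Z$ range over the entries of $V_s$ proves (7).

*Step 3: steering.* Let the second space carry $\{\eta_t\}$, rescaled so that $|\eta_t|\le1$. Let $2\ell$ be the smallest eigenvalue of $\Sigma$. We define two input sequences $U^+$ and $U^-$ recursively. If $\|\Phi_s(U^\pm)-\Sigma\|\le\ell$ for both signs, set
$$\theta_s=1,\qquad U_s^\pm=\pm\ell\varrho\,\Phi_s(U^\pm)^{-1}\eta_s.$$
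Otherwise set $\theta_s=0$ and $U_s^\pm=0$.

The variable $\theta_s$ is predictable, and the inverses used have operator norm at most $1/\ell$. Both inputs are therefore martingale differences bounded by $\varrho$. By (7), for small $\varrho$,
$$P'(\theta_s=0)\le2\varrho^2E\|V_0\|^2/\ell^2\le\varepsilon\qquad\text{for all }s.$$
Applying (6) to both inputs gives
$$\ell\varrho\sum_{s=1}^t\Psi_{t-s}\theta_s\eta_s\in(C-\mu)\cap(\mu-C).$$
The set on the right is closed, convex and symmetric. If it were unbounded, it would contain a line, and so would $C$. The sums are thus bounded uniformly in $t$.

Take first $\varepsilon=1/2$ and a noise whose covariance is a positive multiple of the identity. Computing second moments gives $\sum\|\Psi_k\|^2<\infty$. Lemma A.1 then yields (iii) for every noise and every $\varepsilon$.

*Step 4: the other implications.* For (iii)⇒(iv), take independent random signs as the coordinates of $\eta_t$, scale the bounded process down, and add the required mean. For (iv)⇒(i), take a closed ball. For (iii)⇒(ii), let $\eta_t$ be a random sign times a basis vector, and add a constant to each coordinate of the bounded process.

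Finally, assume (ii). Independent realisations of the entries $\Psi^{ij}$ form a process in $[0,\infty)^{mm'}$ whose response is the diagonal matrix of these entries. Its innovations have independent, centred and non-zero coordinates, so they lie in no proper subspace. Apply (i)⇒(iii) to this response, using the noise whose $(i,j)$ coordinate is the $j$-th coordinate $\eta_t^j$ of $\eta_t$. This gives a single $\sigma_t$ for which every $\sum_k\Psi_k^{ij}\sigma_{t-k}\eta_{t-k}^j$ is bounded. Summing over $j$ proves (iii) for $\Psi$. ∎

### Proof of Theorem 3.3: sufficiency

Let $\eta_s$ be independent random signs. We construct $x_s=\theta_s\eta_s$ for $s\ge1$. Each date $t\ge1$ carries a level $i$ and two counters $M$ and $V$, all initially zero. At time $s$ we proceed as follows.

1. A date $t\ge s$ at level $i$ *objects* if $|\psi_{t-s}|>\delta_i$. We put $\theta_s=1$ if no date objects, and $\theta_s=0$ otherwise.
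2. Each date $t\ge s$ adds $\psi_{t-s}x_s$ to $M$ and $\psi_{t-s}^2\theta_s$ to $V$.
3. If now $M^2\ge2^{i+3}(V+4^{-i})$, the date moves to level $i+1$ and resets both counters to zero.

The variables $\theta_s$ are predictable. Fix a date $t$ and a level $i$, and let $M,V$ denote the amounts accumulated at that level. For each real $y$, $\exp(yM-y^2V/2)$ is a supermartingale. Averaging over $y\sim N(0,4^i)$ gives the supermartingale
$$\Big(\frac{4^{-i}}{V+4^{-i}}\Big)^{1/2}\exp\Big\{\frac{M^2}{2(V+4^{-i})}\Big\},$$
which starts at one. Since $V\le1$, its first factor is at least $2^{-i-1}$. The maximal inequality gives
$$P(t\text{ ever leaves level }i)\le2^{i+1}\exp(-2^{i+2})\le\delta_{i+1}^2/2.$$

If $\delta_{i+1}<|\psi_k|\le\delta_i$, the date $s+k$ can object at time $s$ only after leaving level $i$. This has probability at most $\psi_k^2/2$. If $\psi_k=0$, that date does not object. Summing over $k$ gives $E\theta_s\ge1/2$.

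The lags $t-s$ that a date $t$ spends at level $i$ form an interval $I_i=[n_{i+1},n_i)$, with $t=n_0\ge n_1\ge\cdots$. At that level $V\le\rho_i(I_i)^2$, and each step of $M$ is at most $\delta_i$ in absolute value. The threshold in rule 3 is not reached before the last step at the level. Therefore
$$\Big|\sum_{s=1}^t\psi_{t-s}x_s\Big|\le\sum_{i\ge0}\Big[2^{(i+3)/2}\{\rho_i(I_i)+2^{-i}\}+\delta_i\Big]\le3\mathcal B(\psi)+12.$$
Lemma A.1 completes the proof. ∎

### Proof of Theorem 3.3: necessity

By Theorem 3.1, the hypotheses of Lemma A.2 hold for some $K$ and some $\xi_t$ with $\kappa=Eh_0>0$. Let $\mathcal B_N$ be the supremum in (4) restricted to $n_0\le N$. It is finite and attained, since $\rho_i([0,N))=0$ for large $i$. Fix maximising intervals $I_i=[n_{i+1},n_i)$. We shall bound $\mathcal B_N$ uniformly in $N$.

Constants below do not depend on $N$ or $i$. A hat denotes a Fourier series, and the circle carries normalised Lebesgue measure. Sums over $i$ start at $i=2$.

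*Step 1: the test sequence.* Put $\beta_i=\delta_{i-2}$, so that $\delta_i\le\beta_i^4$. Define real sequences $g^{(i)}$ and $p^{(i)}$ on $\mathbb Z$ by
$$g_k^{(i)}=\psi_k\mathbf 1\{|\psi_k|>\beta_i\},\qquad \widehat{p^{(i)}}=\hat\psi\,\mathbf 1\{|\hat\psi|>\beta_i^{-2}\}.$$
They are the large coefficients and the spectral peaks of $\psi$. Since $\|\psi\|_2=1$,
$$\|g^{(i)}\|_1\le\beta_i^{-1},\qquad \|p^{(i)}\|_\infty\le\|\widehat{p^{(i)}}\|_1\le\beta_i^2,\qquad \|\hat\psi-\widehat{p^{(i)}}\|_4\le\beta_i^{-1}. \tag{8}$$
By (S), $\tau_i=\|p^{(i)}\|_2\le c2^{-ib/2}$, so that $\sum2^{i/2}\tau_i<\infty$. This is the only use of (S). Set
$$q_i=\rho_{i-2}(I_i)+\tau_i+2^{-i},\qquad w^{(i)}=q_i^{-1}(\psi-g^{(i)}-p^{(i)})\mathbf 1_{I_i}.$$
From (8) and (T3),
$$\|w^{(i)}\|_2\le1,\qquad \|w^{(i)}\|_\infty\le2^{i+1}\beta_i,\qquad \|\widehat{w^{(i)}}\|_4\le c2^i/\beta_i. \tag{9}$$
The sequence $n_2\ge n_3\ge\cdots$ is also admissible for $\mathcal B_N$. Hence
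$$\sum_i2^{i/2}q_i\le2\mathcal B_N+c. \tag{10}$$
Let $u=\lambda\sum_i2^{i/2}w^{(i)}$, which is supported in $[0,N)$. By (9), we can choose an absolute constant $\lambda\in(0,1/10]$ so that $\|u\|_\infty\le1/2$.

*Step 2: applying Lemma A.2.* For $k\in I_i$, put $\omega_k=\psi_k^2\mathbf 1\{|\psi_k|\le\delta_i\}$. Then
$$q_i\psi_kw_k^{(i)}\ge\omega_k-|\psi_kp_k^{(i)}|.$$
Splitting the coefficients at $\beta_i$ and using (8) gives $\sum_{k\in I_i}|\psi_kp_k^{(i)}|\le q_i\tau_i+\beta_i$. Define
$$\Delta_i=\Big\|\sum_{k\in I_i}\omega_k(W_k-1)\Big\|_2.$$
Since $0\le h_0\le1$, we have $0\le E(h_0W_k)\le1$ and
$$\sum_{k\in I_i}\omega_kE(h_0W_k)\ge\kappa\rho_i(I_i)^2-\Delta_i.$$
Lemma A.2 and $q_i\ge2^{-i}$ now yield
$$\kappa\sum_i2^{i/2}\frac{\rho_i(I_i)^2}{q_i}\le\frac K\lambda+\sum_i2^{i/2}(\tau_i+2^i\beta_i+2^i\Delta_i). \tag{11}$$

*Step 3: the densities $W_k$ are nearly uncorrelated on average.* We show that
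$$\Delta_i^2\le c8^i\beta_i. \tag{12}$$
For $k\in I_i$, the product $W_k$ involves only $v=u\mathbf 1_{[n_{i+1},\infty)}=\lambda\sum_{j=2}^i2^{j/2}w^{(j)}$. By (9),
$$J:=\|v\|_2^2\le\lambda^22^{i+1},\qquad \|\hat v\|_4\le c2^{3i/2}/\beta_i.$$
For $k,l\in I_i$, put
$$A_{kl}=\sum_{s\ge1}v_{k+s}v_{l+s}h_{-s},\qquad H_{kl}=\sum_{s\in\mathbb Z}v_{k+s}^2v_{l+s}^2,\qquad D_{kl}=\prod_{s\ge1}(1+v_{k+s}v_{l+s}h_{-s}).$$
Successive conditioning gives $E(W_kW_l/D_{kl})=1$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/4$, the quantity $|\log D_{kl}|$ is at most $|A_{kl}|+H_{kl}$, and also at most $2J$. Hoeffding's lemma gives
$$EW_k^4\le E\exp\Big(4\sum_{s\ge1}v_{k+s}\xi_{-s}\Big)\le e^{8J}.$$
Consequently,
$$|\operatorname{Cov}(W_k,W_l)|=|E\{W_kW_l(1-D_{kl}^{-1})\}|\le e^{6J}(\|A_{kl}\|_2+H_{kl}). \tag{13}$$

Let $\gamma_j=\sum_{s\in\mathbb Z}v_sv_{s+j}$. Because $0\le h_{-s}\le1$, we have $0\preceq(A_{kl})\preceq(\gamma_{k-l})$ in the positive semidefinite order. This order is preserved by multiplying on both sides by $\operatorname{diag}(\sqrt{\omega_k})$, and the Frobenius norm is monotone on positive semidefinite matrices. Over $I_i$ we have $\sum\omega_k\le1$ and $\sum\omega_k^2\le\delta_i^2\le\beta_i^8$. Thus, almost surely,
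$$\sum_{k,l}\omega_k\omega_lA_{kl}^2\le\sum_{k,l}\omega_k\omega_l\gamma_{k-l}^2\le\beta_i^8\sum_j\gamma_j^2=\beta_i^8\|\hat v\|_4^4\le c2^{6i}\beta_i^4.$$
By Cauchy–Schwarz, $\sum\omega_k\omega_l\|A_{kl}\|_2\le c8^i\beta_i^2$.

Next, $H_{kl}$ is a function of $k-l$ whose values sum to $J^2$, so $\sum\omega_k\omega_lH_{kl}\le\beta_i^8J^2$. Finally, $\lambda\le1/10$ gives $e^{6J}\le2^{2^{i-2}}=2/\beta_i$. Inserting these bounds into (13) proves (12).

*Step 4: conclusion.* As $\beta_i$ decays doubly exponentially, (12) shows that the right side of (11) is bounded uniformly in $N$. Levels $0$ and $1$ contribute less than $3$ to $\mathcal B_N$. By Cauchy–Schwarz and (10),
$$\{(\mathcal B_N-3)^+\}^2\le\Big(\sum_i2^{i/2}\frac{\rho_i(I_i)^2}{q_i}\Big)\Big(\sum_i2^{i/2}q_i\Big)\le c(\mathcal B_N+1).$$
Hence $\mathcal B(\psi)=\sup_N\mathcal B_N<\infty$. ∎

### Proof of Theorem 4.1

The lower bound follows from
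$$D(K)\ge E\{(G_0-K)^+\}^2\ge K^{-2}P(G_0>K+1/K).$$

For the upper bound, we may shift the index so that $\psi_0\ne0$. Define recursively
$$F_s(k)=\sum_{j=1}^{s-1}\psi_{k+j}x_{s-j},\qquad b_s=\inf_{k:\,\psi_k\ne0}\frac{K-|F_s(k)|}{|\psi_k|}, \tag{14}$$
and let $x_s$ be $\eta_s$ clipped to $[-b_s,b_s]$. By induction, $|F_s(k)+\psi_kx_s|\le K$ for all $s$ and $k$. The case $k=0$ is the bound required in Lemma A.1.

The variable $x_s$ is conditionally symmetric and $|x_s|\le|\eta_s|$. Hence $Ee^{y|F_s(k)|}\le2e^{y^2r_{k+1}/2}$ for $y\ge0$. We also have $E(\eta_s^2e^{y|\eta_s|})\le2(1+y^2)e^{y^2/2}$.

Clipping occurs only if $|F_s(k)|+|\psi_k\eta_s|>K$ for some $k$ with $\psi_k\ne0$. An exponential Markov inequality with parameter $K/r_k$ gives
$$E(x_s-\eta_s)^2\le4\sum_{k:\,\psi_k\ne0}\Big(1+\frac{K^2}{r_k}\Big)\exp\Big(-\frac{K^2}{2r_k}\Big).$$
For $k\ge1$ we have $r_k\le r_1<1$ and $r_k\le c/\log(k+1)$. The $k$-th term is then at most $ce^{-K^2/2}(k+1)^{-c'K^2}$ for some $c'>0$. For large $K$, the whole sum is thus at most $c_2K^2e^{-K^2/2}$.

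By convexity, the same bound holds for $E(\xi_0-\eta_0)^2$, where $\xi_0$ is given by Lemma A.1. This quantity equals $E(Y_0-G_0)^2$. ∎

### Proof of Corollary 3.4

(i) If $\psi\in\ell^q$ with $q<2$, then $\rho_i(I)^2\le\delta_i^{2-q}\sum|\psi_k|^q$, so $\mathcal B(\psi)<\infty$. If $r_k=O(1/\log k)$, apply Theorem 4.1 with $K$ so large that $D(K)<1$. This gives a non-zero bounded process.

(ii) Only necessity remains. For large $k$, we can choose $i$ with $2^i\ge c\log k$ and $|\psi_j|\le\delta_i$ for all $j\ge k$. Take $n_0=\cdots=n_i=N$ and $n_{i+1}=k$ in (4), and let $N\to\infty$. This gives
$$c\,r_k\log k\le\mathcal B(\psi)^2, \tag{15}$$
and Theorem 3.3 applies.

(iii) The functional $\mathcal B$ does not depend on signs. For random signs, $Ef(x)^2\le3$ at each frequency, so (S) holds almost surely.

(iv) With $N_j=2^{j^6}$ and $P_N$ as in (T4), let
$$\psi(z)=1+\frac14\sum_{j\ge1}j^{-2}N_j^{-1/2}z^{N_j}P_{N_j}(z).$$
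The series converges uniformly on the closed disc, where $|\psi(z)-1|\le\sqrt2\,\pi^2/24<1$. Hence $f$ is continuous and positive, and $\psi$ is its sequence of Wold coefficients. Moreover, $\psi_k=O(k^{-1/2})$ and $r_{N_j}\log N_j\ge cj^2$. By (ii), $\psi$ is not realisable. A non-negative process with this spectrum and a linear best predictor would have martingale differences as its Wold innovations, and so would realise $\psi$. ∎

### Proof of Proposition 3.5

Let $x_s=\theta_s\eta_s$, where the $\eta_s$ are random signs, $F_s(k)$ is as in (14), and $\theta_s=\mathbf 1\{\sup_k|F_s(k)|\le K\}$. By induction, $|F_s(k)+\psi_kx_s|\le K+1$. For $k<l$, monotonicity and (T1) give
$$\|F_s(k)-F_s(l)\|_4^2\le3\sum_{j\ge1}(\psi_{k+j}^2-\psi_{l+j}^2)=3(r_{k+1}-r_{l+1}).$$
Since $F_s(k)\to0$ as $k\to\infty$, (T2) shows that $P(\theta_s=0)\le cK^{-4}$. For large $K$, Lemma A.1 proves realisability.

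Now take $\psi_k$ proportional to $(k+2)^{-1/2}\log^{-a}(k+2)$, with $(1+b)/2<a<1$. Then $r_k\asymp(\log k)^{1-2a}$, and (15) gives $\mathcal B(\psi)=\infty$. The first $k$ terms of $\hat\psi$ have a sum of modulus at most $\sqrt k$. Hence $\int f\,\mathbf 1\{f>4k\}\le4r_k$ for the normalised measure. As $b<2a-1$, it follows that $\int f(\log^+f)^b<\infty$. ∎

### Proof of Corollaries 6.1 and 6.2

If $Y_t$ solves (5), then $Y_t^2$ realises $\psi(z)=(1-\sum a_jz^j)^{-1}$ in $[0,\infty)$.

Conversely, if $\psi$ is realisable, Theorem 3.1(iii) and a rescaling give $Z_t=\mu+\sum\psi_k\xi_{t-k}\in(0,1)$, a function of an i.i.d. sequence with non-zero innovations. Applying the absolutely summable filter $1-\sum a_jz^j$ in $L^2$ gives $Z_t=\alpha_0+\sum a_jZ_{t-j}+\xi_t$. Multiplying $\sqrt{Z_t}$ by fresh independent random signs produces an ergodic solution in $(-1,1)$.

In the fractional case, $\psi\in\ell^q$ for some $q<2$, so Corollary 3.4(i) applies. The same is true of each entry in Corollary 6.2. Since the positive definite correlation matrices form an open subset of $\mathbb R^m$, that corollary follows from Theorem 5.1. ∎
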